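# How Far Bidirectional Propagation Extends: Near-Tight Query Bounds on Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

At constant depth, GBP (Chen et al., NeurIPS 2020) propagates $F$ random $\ell_1$-normalized feature columns to $t$ nodes of a graph of average degree $d$ in $\tilde O(F\sqrt{td}/\varepsilon)$ time. Its authors ask for an extension to heterogeneous networks. When each relation is normalized by its own degrees, the convolution coefficient $r$ no longer cancels between layers, and their analysis does not apply.

We determine the query complexity of this problem up to logarithms and powers of the depth. Our bounds concern additive error. They are worst-case over networks and meta-path weights, and they are averaged over random features. Here $d\ge4$ counts adjacency entries per feature-bearing node. For sufficiently small $\varepsilon$, arbitrary weights and logarithmic depth, the complexity is

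$$\tilde\Theta\Big(\frac{\sqrt{Ftd}}{\varepsilon}\Big)\ \text{ for } r\le\tfrac12,\qquad \tilde\Theta\Big(\Big(\frac{F(td)^{2-2r}}{\varepsilon^2}\Big)^{\frac1{3-2r}}\Big)\ \text{ for } r\ge\tfrac12 .$$

So GBP's rate for one column, which can be beaten on ordinary graphs, is the optimal rate on heterogeneous networks for $r\le1/2$. For $r>1/2$ no algorithm attains it, even on one meta-path of length four. We also determine the dependence on the number of meta-paths.

## 1 Introduction

Many scalable graph neural networks propagate features once and then train on the result. GBP [1] makes this step local by combining reverse pushes from the features with random walks from the training nodes. It handles every normalization $\mathbf D^{r-1}\mathbf A\mathbf D^{-r}$, $r\in[0,1]$, through the identity

$$(\mathbf D^{r-1}\mathbf A\mathbf D^{-r})^\ell=\mathbf D^{r}(\mathbf D^{-1}\mathbf A)^\ell\,\mathbf D^{-r}.\tag{1}$$

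That paper closes by proposing an extension to heterogeneous networks.

A heterogeneous network has several relations, and features travel along sequences of relations called meta-paths [2, 3]. Two obstacles arise. First, consecutive steps use different degree matrices, so (1) fails and the product is no longer a rescaled random walk. Second, depth $L$ allows exponentially many meta-paths, and pushing along all of them is too expensive. We show that both obstacles are inherent, and we compute their cost.

**Our contributions.** We give an explicit function $\mathcal E(N)$ that describes the best error achievable with about $N$ expected queries, on worst-case networks with random features. It depends on $t$, $F$, $d$, $r$ and the number $W$ of meta-paths.

- **Lower bound.** For all $N\ge F$ and $d\ge4$, error $c\,\mathcal E(N)$ needs $N/64$ queries, where $c>0$ is an absolute constant (Theorem 2). The hard networks have at most eight relations and size $\Theta(N)$. The depth is at most $5+6\log_2W$.
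- **Matching algorithm.** Error $2\sqrt L\,\mathcal E(N)$ is achievable with $\tilde O(LN)$ queries (Theorem 1). For $N$ at most the network size, this also bounds the running time once the features, weights and training set have been indexed.
- **Consequences for GBP.** For one column, small $\varepsilon$, arbitrary weights and $r\le1/2$, the rate $\sqrt{td}/\varepsilon$ is optimal at logarithmic depth, up to logarithms. This remains true when all nodes carry features, so that $d$ is the average degree (Proposition 1). For $t=F=W=1$, $d=4$ and $L=4$, the complexity is $\Theta(\varepsilon^{-2/(3-2r)})$. It runs from $\varepsilon^{-2/3}$ to $\varepsilon^{-2}$ and passes $1/\varepsilon$ at the symmetric normalization.

## 2 Analysis of existing methods

A network has a node set $V$ and several *relations*. Each relation $i$ is an undirected graph on $V$ without parallel edges. Loops are allowed but not required, and a loop adds one to the degree. Let $d_i(u)$ be the degree of $u$ in relation $i$, and let $m=\sum_{i,u}d_i(u)$. Define

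$$\tilde{\mathbf A}_i(u,v)=d_i(u)^{r-1}d_i(v)^{-r}$$

on the edges of relation $i$, and zero elsewhere.

A *query* returns $d_i(u)$, or the $j$-th neighbor of $u$ in relation $i$, or the $j$-th relation in which $u$ has an edge.

Features live on a set $U\subseteq V$ of $n\ge F$ nodes. We are given $d\ge1$ with $m\le dn$; if $U=V$, this bounds the average degree. The set $V_t$ of training and testing nodes has at most $t$ elements.

**Exact propagation** multiplies the matrices along every meta-path, as in [3]. It reads the whole network.

**Bidirectional methods** combine reverse push [4] with forward walks [5, 1], and [6] shares this work among many pairs. For one entry on an undirected graph, the dependence on the error can be lowered to $\varepsilon^{-2/3}$ [7, 8]. These methods treat a single transition matrix.

**Two-chain sampling** is due to Stahlke [9]. It estimates an entry of a matrix product by mixing a forward and a backward Markov chain. In our setting it works for every $r$ and needs $O(\varepsilon^{-2})$ walks per entry.

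*Table 1: Query bounds, omitting logarithms and powers of $L$. The last two rows assume small $\varepsilon$ and logarithmic depth (Corollary 1).*

| Method | Setting | Cost |
|---|---|---|
| Exact propagation | any network | $O(dn)$ |
| GBP [1] | one relation | $O(F\sqrt{td}/\varepsilon)$ |
| Two-chain sampling [9], per entry | any network | $O(Ft/\varepsilon^2)$ |
| This paper | any network, $r\le1/2$ | $\Theta(\sqrt{Ftd}/\varepsilon)$ |
| This paper | any network, $r\ge1/2$ | $\Theta\big((F(td)^{2-2r}/\varepsilon^2)^{1/(3-2r)}\big)$ |

**Other related work.** Tight bounds for Personalized PageRank with constant relative error are known on directed [10] and undirected [11] graphs. Cui, Wei and Yang [12] show that the exponent $2/3$ is optimal for additive estimation of effective resistance. This is the closest lower bound to ours, and we claim no novelty for that exponent at $r=0$. Lao and Cohen [13] study sampling and truncation for meta-path walks empirically. We know of no earlier lower bound that captures the role of $r$ or of $W$.

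## 3 Bidirectional propagation with several relations

**Generalized PageRank over meta-paths.** A meta-path is a sequence $\tau=(\tau_1,\dots,\tau_{|\tau|})$ of relations with $1\le|\tau|\le L$. Let $w$ be a probability distribution on at most $W$ meta-paths. We estimate, to additive error, the rows in $V_t$ of

$$\mathbf P=\sum_\tau w_\tau\,\tilde{\mathbf A}_{\tau_1}\cdots\tilde{\mathbf A}_{\tau_{|\tau|}}\mathbf X .\tag{2}$$

A term of length zero would be known exactly, and weights of smaller total can be rescaled.

The feature matrix $\mathbf X$ is *admissible* if it vanishes outside $U$ and each column has $\ell_1$-norm at most one. *Random features* means any distribution on admissible matrices with $\mathbb E|\mathbf X(v,k)|\le1/n$ for all $v,k$. Accuracy is required for every admissible $\mathbf X$. Cost is averaged over random features, as in [1].

GBP normalizes $\mathbf D^{-r}\mathbf X$ and allows error $d(s)^r\varepsilon$ at node $s$. By (1), its problem is ours with one relation, $r=0$ and $W\le L$. With several relations no single degree is distinguished, so we use a uniform error. In the hard networks of Theorem 2 with $F\le t$, all training and feature nodes have total degree one, so the two conventions agree there.

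**The error curve.** For $x,y>0$ let

$$\psi_r(x,y)=\begin{cases}(xy)^{1-2r}\min\{x,y\}^{2r},& r\le1/2,\\ \min\{x,y\}^{2-2r},& r\ge1/2.\end{cases}$$

This function is nondecreasing in each argument and homogeneous of degree $2-2r$. For a budget $N\ge F$, put $\bar t=\min\{t,N\}$ and

$$\theta=\min\Big\{1,\frac{Fd}N\Big\},\qquad \rho=\min\{1,W\theta\},\qquad \lambda=\frac{\theta\bar t}F,\qquad \mathcal E(N)=\sqrt{\frac FN\,\psi_r(\rho,\lambda)} .\tag{3}$$

### 3.1 The algorithm

Fix a failure probability $\delta\le1/4$, and set

$$\Lambda=\ln\frac{2tF}\delta,\qquad \eta=\min\Big\{\theta,\frac{\bar t}N\Big\},\qquad \zeta=\min\Big\{\frac1\theta,\frac N{\bar t}\Big\},\qquad z=\lceil\zeta\rceil .$$

Then $1\le\zeta\le N/F$ and $\eta/\zeta=\theta\bar t/N=\lambda F/N$.

> **Algorithm 1**
> 1. If $N>dn$, read every component that meets $U$ and return the exact answer.
> 2. Run the reverse push with threshold $\rho$.
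> 3. Run the pilot to obtain counts $c_{sk}$.
> 4. Let $R$ be the least odd integer with $R\ge8\Lambda$. Form the estimate (4) $R$ times with fresh samples.
> 5. Return the entrywise median, stored sparsely.

**Reverse push from the features.** A *state* $(\tau,k,j,u)$ consists of a meta-path with $w_\tau>0$, a column, a level $0\le j\le|\tau|$ and a node. It holds a triple $(g,b,\beta)$. Here $g$ is the value being propagated, while $b$ and $\beta$ propagate $|\mathbf X|$ with coefficients $0$ and $1$.

At level $|\tau|$ the triple is $(\mathbf X(u,k),|\mathbf X(u,k)|,|\mathbf X(u,k)|)$. All other triples start at zero. For $j=|\tau|,\dots,1$, we push each state with $b>\rho$. That is, for each neighbor $u'$ of $u$ in relation $i=\tau_j$, we add

$$\big(\tilde{\mathbf A}_i(u',u)\,g,\ \ b/d_i(u'),\ \ \beta/d_i(u)\big)$$

to the state $(\tau,k,j-1,u')$. The threshold is applied to $b$ because its mean over random features is at most $1/n$, which need not hold for $g$.

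The reserve is $\mathbf Q(s,k)=\sum_\tau w_\tau\, g(\tau,k,0,s)$. A state with $j\ge1$ and $0<b\le\rho$ is a *residue*.

Let $\Gamma_{sk}$ be the set of paths $\gamma=(\tau;u_0,\dots,u_j)$ that start at $u_0=s$, follow the relations $\tau_1,\dots,\tau_j$, and end in a residue $(\tau,k,j,u_j)$. Using the triple of that residue, define

$$f(\gamma)=w_\tau g\prod_{i=1}^j\tilde{\mathbf A}_{\tau_i}(u_{i-1},u_i),\qquad \mu(\gamma)=\frac{w_\tau b}{\prod_{i=1}^jd_{\tau_i}(u_{i-1})},\qquad \nu(\gamma)=\frac{w_\tau\beta}{\prod_{i=1}^jd_{\tau_i}(u_i)} .$$

**A pilot to allocate the samples.** Let $\boldsymbol\Pi$ be the matrix (2) with $r=0$ and $|\mathbf X|$ in place of $\mathbf X$. The pilot locates its large entries.

All counts $c_{sk}$ start at zero. If $\eta<1$, run $K=\lceil8\Lambda/\eta\rceil$ independent rounds. In a round, draw $\tau\sim w$ and a uniform $\xi\in[0,1]$. For each step $j$, give each node a pointer to a uniform neighbor in relation $\tau_j$, if it has one. Pointers are drawn when first needed. Increment $c_{sk}$ if the pointers lead from $s\in V_t$ to a node $v$ with $|\mathbf X(v,k)|>\xi$. This happens with probability $\boldsymbol\Pi(s,k)$.

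If $t\le Fd$, execute the round by following the pointers from $V_t$. Otherwise, search backward from each entry with $|\mathbf X(v,k)|>\xi$, in the manner of reverse reachable sets [14].

**Walks in both directions.** A *forward sample* from $s$ draws $\tau\sim w$, a uniform $j\in\{1,\dots,L\}$ and a uniform $\xi\in[0,\rho]$. It then takes $j$ random-walk steps along $\tau$. It reports the path to each column $k$ whose end state is a residue with $b>\xi$. It reports nothing if $j>|\tau|$ or the walk gets stuck. Thus $\gamma\in\Gamma_{sk}$ is reported with probability $\mu(\gamma)/(L\rho)$.

A *backward sample* for column $k$ draws $\tau\sim w$. It selects each residue $(\tau,k,j,u)$ with probability $\beta$, and none with the remaining probability. It then walks along $\tau_j,\dots,\tau_1$. Thus $\gamma\in\Gamma_{sk}$ is reported with probability $\nu(\gamma)$.

**Combining the samples.** We draw three kinds of samples:

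- $z$ forward samples from each $s\in V_t$, shared by all columns;
- $zc_{sk}$ further forward samples from $s$, used only for column $k$;
- $n_k=\lceil N/F\rceil+z\sum_sc_{sk}$ backward samples for column $k$.

Put $n_{sk}=z(1+c_{sk})$. The estimate is

$$\hat{\mathbf P}(s,k)=\mathbf Q(s,k)+\sum_{\text{reported }\gamma\in\Gamma_{sk}}\frac{f(\gamma)}{h(\gamma)},\qquad h(\gamma)=\frac{n_{sk}\,\mu(\gamma)}{L\rho}+n_k\,\nu(\gamma),\tag{4}$$

where reports are counted with multiplicity. If $t>N$, then $z=1$, and we omit the shared samples without changing $h$.

The weights in (4) are the balance heuristic of Veach and Guibas [15]. Bounding a path's value by a geometric mean of forward and backward probabilities follows [9]. The push on $b$ and the pilot are what reduce the cost to the optimal curve.

### 3.2 Analysis

All proofs are in the appendix. The first lemma takes the place of identity (1).

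**Lemma 1.** *After the push, the following hold for all $s$ and $k$.*

1. $\mathbf P(s,k)=\mathbf Q(s,k)+\sum_{\gamma\in\Gamma_{sk}}f(\gamma)$.
2. $|f(\gamma)|\le\mu(\gamma)^{1-r}\nu(\gamma)^r$ *for all* $\gamma\in\Gamma_{sk}$.
3. *For each $\tau$, the values $\beta$ of the residues of column $k$ sum to at most one. Hence* $\sum_{\gamma\in\Gamma_{sk}}\nu(\gamma)\le1$.
4. $p_{sk}:=\sum_{\gamma\in\Gamma_{sk}}\mu(\gamma)\le\min\{L\rho,\boldsymbol\Pi(s,k)\}$.

The next lemma bounds the error. The threshold $r=1/2$ enters in its proof, where forward samples reduce the bound only for $r<1/2$.

**Lemma 2.** *Condition on a pilot outcome with $\boldsymbol\Pi(s,k)\le\eta(1+c_{sk})$. Then the estimate (4) has mean squared error at most $L\,\mathcal E(N)^2$.*

For running times we assume unit-cost arithmetic and hashing. We also assume that $\mathbf X$, $w$ and $V_t$ have been sorted and indexed. This takes time nearly linear in their size and makes no queries.

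**Lemma 3.** *If $F\le N\le dn$, then on random features Algorithm 1 makes $O(LN\Lambda^2)$ queries and takes $LN\Lambda^{O(1)}$ time in expectation.*

**Theorem 1.** *Let $N\ge F$. For every network and admissible $\mathbf X$, with probability at least $1-\delta$, Algorithm 1 has error at most $2\sqrt L\,\mathcal E(N)$ on all entries with $s\in V_t$. On random features it makes $O(LN\Lambda^2)$ queries in expectation.*

## 4 Hard instances

The hard networks encode an entry of $\mathbf P$ as the number of fixed points of hidden permutations. Each meta-path shifts the walk to some position, applies a hidden permutation, and undoes the shift. One entry therefore depends on all positions, although few of them contribute to it.

**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. Take $S\ge1$ independent uniform permutations of $G\ge2$ elements. Suppose an algorithm evaluates them and their inverses, and estimates their total number of fixed points within $c_0\sqrt S$ with probability at least $3/4$. Then it makes at least $SG/32$ evaluations in expectation.*

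**The gadget.** The parameters are powers of two $2\le G\le H=2^\ell$ and positive integers $J,M,B$. Fix a subgroup $Z\le\mathbb F_2^\ell$ of size $G$ and a representative of each coset. For $j\in[J]$ and $i\in[M]$, let $\sigma_{ji}$ permute each coset of $Z$ uniformly at random. All these choices are independent.

With $x$ ranging over $\mathbb F_2^\ell$, the nodes are:

- a training node $s_{j,a}$ for each $j\in[J]$ and each coset representative $a$;
- ports $(j,x)$ and middle nodes $(j,i,x)$;
- hubs $x$, each with $B$ leaves, which are the feature nodes.

There are seven relations.

| Relation | Edges |
|---|---|
| entry | $s_{j,a}$ to port $(j,a)$ |
| spread | port $(j,x)$ to each middle node $(j,i,x)$ |
| hidden | middle node $(j,i,x)$ to hub $\sigma_{ji}(x)$ |
| leaf | each hub to its leaves |
| three shift relations | $(j,x)$ to $(j,\phi(x))$ among ports, and $x$ to $\phi(x)$ among hubs |

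The three maps $\phi$ are involutions of $\mathbb F_2^\ell$. One flips bit $0$. The other two permute the bit positions by $q\mapsto-q$ and by $q\mapsto1-q$ modulo $\ell$, so their composition rotates the bits by one place. After $\ell$ rounds of an optional flip and a rotation, every bit has passed position $0$ once and returned to its place. Hence for each $y\in\mathbb F_2^\ell$ some word $\omega_y$ of at most $3\ell$ shift relations acts as $x\mapsto x+y$.

We put weight $1/H$ on each meta-path

$$(\text{entry},\ \omega_y,\ \text{spread},\ \text{hidden},\ \omega_y,\ \text{leaf}),\qquad y\in\mathbb F_2^\ell .$$

In the hidden relation, position $(j,i)$ of the list of hub $x$ holds $(j,i,\sigma_{ji}^{-1}(x))$. All degrees and all other lists are fixed. Each query is therefore answered by at most one evaluation of a permutation or its inverse. The same is true of adjacency tests, degree-sorted lists and random-node queries, so our lower bounds allow these as well.

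**What the gadget computes.** Let column $k$ be the indicator of a leaf of hub $x^*$, and let $a$ represent the coset of $x^*$. Follow meta-path $y$ from $s_{j,a}$, and put $x=a+y$. The route through middle node $(j,i,x)$ reaches $x^*$ exactly when $\sigma_{ji}(x)+a+x^*=x$. Multiplying the coefficients along a route gives

$$\mathbf P(s_{j,a},k)=\kappa Y_j,\qquad \kappa=\frac1H\,M^{r-1}(JM)^{-r}B^{r-1}.\tag{5}$$

Here $Y_j$ counts the fixed points of the maps $x\mapsto\sigma_{ji}(x)+a+x^*$ over all $i\in[M]$. Since $a+x^*\in Z$, these maps form $S=MH/G$ independent uniform permutations of $G$ elements. Writing $N'=JHM$, we have

$$\kappa^2S=\frac{B^{2r-2}J^{1-2r}}{G\,N'} .\tag{6}$$

A permutation of two elements fixes both or neither. So when $H=2$, the two meta-paths contribute equally, and we replace them by the single meta-path (entry, spread, hidden, leaf). Equation (5) still holds.

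Choosing the parameters and taking copies of the gadget matches the whole curve (3).

**Theorem 2.** *There is an absolute constant $c\in(0,1]$ with the following property. Let $r\in[0,1]$, let $t,F,W\ge1$ be integers, and let $d\ge4$ and $N\ge F$. There are weights and a family of networks with these parameters, having at most eight relations, $m=\Theta(N)$ and depth at most $5+6\log_2W$, for which the following holds.*

*Suppose an algorithm estimates each entry with $s\in V_t$ within $c\,\mathcal E(N)$ with probability at least $3/4$, for every network in the family and every admissible $\mathbf X$. Let the columns of $\mathbf X$ be indicators of independent uniform nodes of $U$. Then on some network in the family the algorithm makes at least $N/64$ queries in expectation.*

*If $W=1$ and $F\le t$, the depth is four.*

To state the result in terms of $\varepsilon$, define

$$N_W=\Big(\frac{Fd^{2-2r}\psi_r(FW,t)}{\varepsilon^2}\Big)^{\frac1{3-2r}},\qquad N_\infty=\begin{cases}\sqrt{Ftd}/\varepsilon,& r\le1/2,\\ \big(F(td)^{2-2r}/\varepsilon^2\big)^{\frac1{3-2r}},& r\ge1/2.\end{cases}$$

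**Corollary 1.** *Let $d\ge4$ and $C=c^{-2}$. The following bounds hold for the expected number of queries needed to achieve error $\varepsilon$ on random features.*

1. *Suppose there are at most $W$ meta-paths and $N_W\ge Cd\max\{t,FW\}$. Then $O(L^2\Lambda^2N_W)$ queries suffice, and $\Omega(N_W)$ are necessary at depth $5+6\log_2W$.*
2. *Suppose the weights are arbitrary and $N_\infty\ge Cd\max\{t,F\}$. Then $O(L^2\Lambda^2N_\infty)$ queries suffice, and $\Omega(N_\infty)$ are necessary at depth $O(\log N_\infty)$.*
3. *If $r\le1/2$, then $O\big(L\Lambda^2(F+\sqrt{LFtd}/\varepsilon)\big)$ queries suffice for all weights and all $\varepsilon>0$.*

**Features on all nodes.** With more relations, the lower bound for one column also holds when $d$ bounds the average degree, as it does in [1].

**Proposition 1.** *There is an absolute constant $c'>0$ with the following property. Let $F=1$, $U=V$, $d\ge4$ and $\varepsilon\le c'/\sqrt{td}$. For every $r$, error $\varepsilon$ needs $\Omega(\sqrt{td}/\varepsilon)$ expected queries, in the sense of Theorem 2. The hard networks have $O(d)$ relations, each of maximum degree one. The depth is $O(\log(1/\varepsilon))$.*

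## 5 Conclusion

On heterogeneous networks with random features, GBP's query bound extends to every $r\le1/2$ and fails for every $r>1/2$. In the first range, with arbitrary weights and small $\varepsilon$, its dependence on $t$, $d$ and $\varepsilon$ is optimal, and its factor $F$ improves to $\sqrt F$ but no further.

Three questions remain. We have not determined the optimal powers of $L$ and of the logarithms. Our lower bounds are worst-case over the network size, so networks much larger than the hard ones may be easier. Finally, for $N>dn$ we bound only queries, not time.

## Broader impact

This work is theoretical and reports no experiments. Its bounds concern the worst-case cost of propagation and do not indicate which normalization predicts best.

## References

[1] M. Chen, Z. Wei, B. Ding, Y. Li, Y. Yuan, X. Du, J.-R. Wen. Scalable graph neural networks via bidirectional propagation. NeurIPS 2020.

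[2] Y. Sun, J. Han, X. Yan, P. S. Yu, T. Wu. PathSim: Meta path-based top-k similarity search in heterogeneous information networks. PVLDB 2011.

[3] X. Yang, M. Yan, S. Pan, X. Ye, D. Fan. Simple and efficient heterogeneous graph neural network. AAAI 2023.

[4] R. Andersen, C. Borgs, J. Chayes, J. Hopcroft, V. Mirrokni, S.-H. Teng. Local computation of PageRank contributions. WAW 2007.

[5] S. Banerjee, P. Lofgren. Fast bidirectional probability estimation in Markov models. NIPS 2015.

[6] D. Vial, V. Subramanian. On the role of clustering in Personalized PageRank estimation. arXiv:1706.01091.

[7] G. Cui, H. Wang, Z. Wei. Mixing time matters: Accelerating effective resistance estimation via bidirectional method. arXiv:2503.02513.

[8] T. C. Kwok, Z. Wei, M. Yang. On solving asymmetric diagonally dominant linear systems in sublinear time. arXiv:2509.13891.

[9] D. Stahlke. Quantum interference as a resource for quantum speedup. Physical Review A 90, 2014. arXiv:1305.2186.

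[10] C. Bertram, M. V. Jensen, M. Thorup, H. Wang, S. Yan. Estimating random-walk probabilities in directed graphs. arXiv:2504.16481.

[11] C. Bertram, M. V. Jensen. Personalized PageRank estimation in undirected graphs. arXiv:2602.10843.

[12] G. Cui, Z. Wei, M. Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076.

[13] N. Lao, W. W. Cohen. Fast query execution for retrieval models based on path-constrained random walks. KDD 2010.

[14] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. SODA 2014.

[15] E. Veach, L. J. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. SIGGRAPH 1995.

[16] B. A. Rogozin. An estimate for concentration functions. Theory of Probability and Its Applications 6, 1961.

## A Proofs

Besides the Chernoff and Hoeffding bounds, we use one published result.

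**Kolmogorov–Rogozin inequality [16].** *There is an absolute constant $C_0$ such that independent integer-valued random variables $Y_i$ satisfy*

$$\max_y\Pr\Big[\sum_iY_i=y\Big]\le C_0\Big(\sum_i\big(1-\max_y\Pr[Y_i=y]\big)\Big)^{-1/2}.$$

### A.1 Proof of Lemma 1

Fix $\tau$ and $k$. Let $g_j$ be the vector of values accumulated at level $j$. Split it as $g_j^{\rm push}+g_j^{\rm res}$ over pushed states and residues; states with $b=0$ hold nothing. Then $g_{j-1}=\tilde{\mathbf A}_{\tau_j}g_j^{\rm push}$, so

$$\tilde{\mathbf A}_{\tau_1}\cdots\tilde{\mathbf A}_{\tau_j}g_j=\tilde{\mathbf A}_{\tau_1}\cdots\tilde{\mathbf A}_{\tau_{j-1}}g_{j-1}+\tilde{\mathbf A}_{\tau_1}\cdots\tilde{\mathbf A}_{\tau_j}g_j^{\rm res}.$$

Telescoping over $j$ and averaging over $\tau$ gives part 1.

The inequality $|g|\le b^{1-r}\beta^r$ holds at the top level. If it holds for a pushed state, it holds for each increment, since $\tilde{\mathbf A}_i(u',u)=(1/d_i(u'))^{1-r}(1/d_i(u))^r$. By Hölder's inequality it holds for sums of increments, and hence for all states. Applying the same factorization to each edge of $\gamma$ gives part 2.

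A push divides $\beta$ evenly among the neighbors, or discards it if there are none. The initial total is at most one. This gives part 3.

For fixed $\tau$ and $j$, the probabilities of the $j$-step walks from $s$ sum to at most one. Residues have $b\le\rho$, so $p_{sk}\le L\rho$. The telescoping argument applied to $b$ writes $\boldsymbol\Pi(s,k)$ as $p_{sk}$ plus a nonnegative reserve. This gives part 4. ∎

### A.2 Proof of Lemma 2

Fix $(s,k)$ and write $p=p_{sk}$. The samples make independent contributions, and each reports at most one path of $\Gamma_{sk}$. If no sample is omitted, the expected number of reports of $\gamma$ is $h(\gamma)$. So (4) is unbiased by Lemma 1. Its variance is at most the sum of the second moments of the contributions, which is

$$\mathcal V=\sum_{\gamma\in\Gamma_{sk}}\frac{f(\gamma)^2}{h(\gamma)} .$$

If $t>N$, one sample is omitted. The squared bias is then the squared mean of that sample's contribution, which is at most its second moment. So the mean squared error is at most $\mathcal V$ in this case too.

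The hypothesis and Lemma 1 give the first bound below. The second follows from it, from $p\le L\rho$, and from $n_k\ge\max\{n_{sk},N/F\}$, which holds because $z\le\lceil N/F\rceil$:

$$\frac p{n_{sk}}\le\frac\eta z\le\frac{\lambda F}N,\qquad \frac p{n_k}\le\frac{LF}N\min\{\rho,\lambda\}.\tag{7}$$

Suppose $r\le1/2$. A sum of two nonnegative numbers is at least any weighted geometric mean of them, so

$$h\ge\Big(\frac{n_{sk}\,\mu}{L\rho}\Big)^{1-2r}(n_k\nu)^{2r}.$$

Together with $f^2\le\mu^{2-2r}\nu^{2r}$ and (7), this yields

$$\mathcal V\le\Big(\frac{L\rho\,p}{n_{sk}}\Big)^{1-2r}\Big(\frac p{n_k}\Big)^{2r}\le\frac{LF}N\,\psi_r(\rho,\lambda).$$

Suppose $r\ge1/2$. Using $h\ge n_k\nu$, Hölder's inequality, $\sum\nu\le1$, (7) and $n_k\ge N/F$, we get

$$\mathcal V\le\frac1{n_k}\sum_\gamma\mu^{2-2r}\nu^{2r-1}\le\Big(\frac p{n_k}\Big)^{2-2r}n_k^{1-2r}\le\frac{LF}N\,\psi_r(\rho,\lambda).\qquad∎$$

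### A.3 Proof of Lemma 3

Since $F\le n$ and $N\le dn$, we have

$$F/n\le\theta\le\rho.\tag{8}$$

Products of the matrices with $r=0$ have row sums at most one. Applying such a product to $|\mathbf X|$ therefore gives entries that are at most one and have mean at most $1/n$. These bounds hold for $\boldsymbol\Pi(s,k)$. They also hold for every value $b$, since leaving states unpushed only decreases later values.

*Push.* If $\rho=1$, nothing is pushed. Otherwise $\rho=WFd/N$, and each state is pushed with probability at most $1/(n\rho)$ by Markov's inequality. The expected number of scanned edges is at most $WFLm/(n\rho)\le LN$. At most $WF/\rho\le N$ top-level states are pushed, and every other nonzero state below the top level is created by a scanned edge.

*Pilot.* The pilot runs only if $\eta<1$, and then $\eta=\min\{t,Fd\}/N$. A forward round makes $O(Lt)$ queries.

A backward round starts at most $F$ searches in expectation. A given node $u$ at level $j\ge1$ is reached by at most $F/n$ of them in expectation. Expanding it means scanning its $d_{\tau_j}(u)$ neighbors and checking their pointers. The round therefore costs $O(F+LFm/n)=O(LFd)$ in expectation.

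All rounds together cost $O(KL\min\{t,Fd\})=O(LN\Lambda)$.

*Counts.* At most $m\le dn$ nodes have an edge, and $\boldsymbol\Pi$ vanishes on the other rows. If the pilot runs, then $K\le9\Lambda/\eta$ and $z\le2\zeta$, so

$$\mathbb E\Big[z\sum_{s,k}c_{sk}\Big]\le18\Lambda\,\frac\zeta\eta\cdot\frac{F\min\{t,dn\}}n=18\Lambda N\cdot\frac{F\min\{t,dn\}}{\theta\,\bar t\,n}\le18\Lambda N.\tag{9}$$

For $t\le N$, the last step is (8). For $t>N$, the condition $\eta<1$ forces $\theta\bar t=Fd$, which gives the same conclusion.

*Sampling.* Shared samples are drawn only if $t\le N$, and then there are at most $tz\le2N$ of them. The other samples number at most $2N+2z\sum_{s,k}c_{sk}$. Each sample costs $O(L)$ queries. By (9), the $R=O(\Lambda)$ repetitions cost $O(LN\Lambda^2)$ queries in expectation.

*Time.* Top-level residues are the same for all meta-paths, so they are stored once, with $\mathbf X$. Alias tables select meta-paths and residues in constant time. For each $(\tau,j,u)$, keep its at most $F$ residues sorted by $b$. A shared sample then takes time $O(L)$ plus the number of its reports. By (8), the expected number of such reports per repetition is

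$$\sum_{s,k}\frac{z\,\mathbb E\,p_{sk}}{L\rho}\le\frac{ztF}{n\rho}\le2N .$$

The pilot finds the entries above $\xi$ from sorted lists, and (9) bounds its increments. Sorting residues and taking medians add only factors polynomial in $\Lambda$. ∎

### A.4 Proof of Theorem 1

If $N>dn$, step 1 is exact and makes $O(m+n)=O(N)$ queries. Otherwise Lemma 3 bounds the cost, and it remains to bound the error.

Fix $(s,k)$. The hypothesis of Lemma 2 holds automatically if $\boldsymbol\Pi(s,k)\le\eta$, which includes the case $\eta=1$. Otherwise $c_{sk}$ is binomial with mean $K\boldsymbol\Pi(s,k)\ge8\Lambda$. By the Chernoff bound, it is at least half its mean except with probability $e^{-\Lambda}$. In that event $\eta c_{sk}\ge\boldsymbol\Pi(s,k)$.

Given this hypothesis, Lemma 2 and Markov's inequality show that each repetition has error above $2\sqrt L\,\mathcal E(N)$ with probability at most $1/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-R/8}\le e^{-\Lambda}$. A union bound gives total failure probability at most $2tFe^{-\Lambda}=\delta$. ∎

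### A.5 Proof of Lemma 4

Fix the algorithm's coins and a complete transcript with at most $SG/8$ evaluations. Given the transcript, the permutations are independent, and each is uniform subject to its revealed pairs. At least $S/2$ of them have at most $G/4$ revealed pairs.

Consider such a permutation, with $q\le G/4$ revealed pairs. Its remainder is a uniform bijection between two sets of size $G'=G-q\ge2$. These sets share $I\ge G-2q$ elements, so $\alpha=I/G'\in[2/3,1]$. Let $Y$ be the number of unrevealed fixed points. The Bonferroni inequality gives

$$\Pr[Y\ge1]\ge\frac I{G'}-\frac{I(I-1)}{2G'(G'-1)}\ge\alpha-\frac{\alpha^2}2\ge\frac49 .$$

Extend the identity on the shared elements to a bijection between the two sets. A uniform bijection disagrees with it everywhere with probability at least $1/3$, by the formula for derangements. So $\Pr[Y=0]\ge1/3$, and no value of $Y$ has probability above $2/3$.

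By independence and the Kolmogorov–Rogozin inequality, every value of the total count has conditional probability at most $\min\{2/3,\,C_0\sqrt{6/S}\}$.

Put $c_0=1/(6\sqrt6\,C_0)$. An interval of length $2c_0\sqrt S$ contains at most one integer if its length is below one, and at most $4c_0\sqrt S$ integers otherwise. In both cases the conditional success probability is at most $2/3$.

Let $T$ be the number of evaluations. We have shown that $\frac34\le\frac23+\frac13\Pr[T>SG/8]$. Hence $\Pr[T>SG/8]\ge1/4$, and $\mathbb E\,T\ge SG/32$. ∎

### A.6 Proof of Theorem 2

**Step 1: one gadget.** Take reals $N_1\ge1$ and $d_1\ge4$ with $\min\{1,d_1/N_1\}=\theta$, and an integer $t_1\ge1$. Put $\lambda_1=\theta\min\{t_1,N_1\}$.

Let $W_0$ be the largest power of two not exceeding $\min\{W,1/\theta\}$. Let $t_0$ be the largest power of two not exceeding $\min\{t_1,N_1\}$. If $r>1/2$, replace both by their minimum, which does not change $\psi_r(\theta W_0,\theta t_0)$. Monotonicity and homogeneity give

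$$\psi_r(\theta W_0,\theta t_0)\ge\tfrac14\,\psi_r(\rho,\lambda_1).\tag{10}$$

Choose

$$H=\max\{2,W_0\},\quad G=\max\{2,H/t_0\},\quad J=\frac{t_0G}H,\quad M=\Big\lceil\frac{N_1}{JH}\Big\rceil,\quad B=\Big\lceil\frac{24N'}{d_1H}\Big\rceil,$$

where $N'=JHM$. These are positive integers, and $G\le H$ are powers of two.

The gadget has $JH/G=t_0\le t_1$ training nodes. It uses one meta-path of length four if $H=2$. Otherwise it uses $H\le W$ meta-paths of length at most $4+6\log_2W$. Since $W_0\le1/\theta\le N_1$, we have $JH=\max\{2t_0,H\}\le2N_1$. Therefore $N_1\le N'\le3N_1$.

The entry, spread, hidden and shift relations have at most $N'$, $2N'$, $2N'$ and $6N'$ adjacency entries, respectively. We reserve $N'\ge2$ further entries for Step 2. With the leaf relation, the total is at most

$$12N'+2HB\le d_1HB.\tag{11}$$

Also $HB\le H+6N'\le7N'$, so the gadget has size $\Theta(N_1)$.

We now bound (6) from below. From $N_1/d_1\le1/\theta$, $H\ge W_0$ and $\theta W_0\le1$, we get

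$$B\le1+\frac{72N_1}{d_1H}\le\frac{73}{\theta W_0}.$$

We also claim that

$$J^{1-2r}/G\ \ge\ \tfrac14\,\psi_r(1,t_0/W_0).$$

For $r\le1/2$, the bound $H\le2W_0$ gives $J\ge\max\{1,t_0/W_0\}$ and $G\le2\max\{1,W_0/t_0\}$. The claim follows because $\psi_r(1,y)$ equals $y$ for $y\le1$ and $y^{1-2r}$ for $y\ge1$. For $r>1/2$ we have $t_0=W_0$, so $G=2$ and $J\le2$, and the claim follows again.

Substituting these bounds into (6), and using homogeneity and (10), gives

$$\kappa^2S\ \ge\ c_1\,\frac{\psi_r(\rho,\lambda_1)}{N_1}\tag{12}$$

for an absolute constant $c_1>0$.

**Step 2: copies.** Let $D=t$ if $t<F$ and $r\le1/2$. Otherwise let $D=F$. Take $D$ disjoint gadgets with independent permutations and common relation names, using

$$N_1=N/D,\qquad d_1=Fd/D,\qquad t_1=\max\{1,\lfloor t/D\rfloor\}.$$

These values satisfy the requirements of Step 1. Let $U$ consist of all leaves and $(F-D)HB$ isolated nodes. Then $n=FHB\ge F$. By (11), $m\le Dd_1HB=dn$, and also $m=\Theta(N)$.

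We check that (12) gives $\kappa^2S\ge c_1\mathcal E(N)^2/4$ in each of three cases.

- *$F\le t$.* Here $D=F$ and $\lambda_1\ge\lambda/2$, so the bound follows from homogeneity.
- *$t<F$ and $r\le1/2$.* Here $D=t$, $\lambda_1=\theta\le\rho$ and $\lambda=\theta t/F$. The function $\psi_r(\rho,\cdot)$ is linear on $(0,\rho]$. Hence $(t/N)\psi_r(\rho,\theta)=(F/N)\psi_r(\rho,\lambda)=\mathcal E(N)^2$.
- *$t<F$ and $r>1/2$.* Here there are $F$ gadgets with one training node each, which is too many. Split these nodes into at most $t$ groups of size at most $\lceil F/t\rceil\le2F/t$, and merge each group into one node. Attach a new training node to each merged node by an eighth relation, and prepend that relation to the meta-path. The reserved entries cover the new edges. Each coefficient $\kappa$ in (5) is multiplied by at least $(t/2F)^{1-r}$. Since $\lambda_1=\theta\le\rho$, the new coefficient satisfies
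$$\kappa^2S\ge c_1\frac FN\Big(\frac{\theta t}{2F}\Big)^{2-2r}\ge\frac{c_1}4\,\mathcal E(N)^2 .$$

In every case there are at most $t$ training nodes.

**Step 3: counting queries.** Put $c=\min\{1,c_0\sqrt{c_1}/2\}$, so that $c\,\mathcal E(N)\le c_0\kappa\sqrt S$.

Fix $\mathbf X$, a gadget that contains the node of some column, and $j\in[J]$. By (5), the algorithm's output determines $Y_j$ within $c_0\sqrt S$ with probability at least $3/4$. Regard all other permutations as internal randomness. By Lemma 4, the algorithm makes at least $SG/32=HM/32$ expected queries to the permutations $\sigma_{j1},\dots,\sigma_{jM}$ of this gadget.

These sets of queries are disjoint for different $j$ and different gadgets. So every gadget that contains a column's node receives at least $N'/32$ expected queries.

A given gadget contains a column's node with probability $1-(1-1/F)^F\ge1/2$. The expected total is therefore at least $DN'/64\ge N/64$. The permutations are independent of $\mathbf X$, so some fixed choice of them attains this bound. ∎

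### A.7 Proof of Corollary 1

For $N\ge d\max\{t,F\}$ we have $\theta=Fd/N$ and $\lambda=td/N\le1$. If also $N\ge dFW$, then $\rho=FWd/N$, and homogeneity gives

$$\mathcal E(N)^2=\frac{Fd^{2-2r}\,\psi_r(FW,t)}{N^{3-2r}} .\tag{13}$$

For every $W$, monotonicity gives

$$\mathcal E(N)^2\le\frac FN\Big(\frac{td}N\Big)^{\min\{1,\,2-2r\}},\tag{14}$$

with equality when $W\ge N$.

The right sides of (13) and (14) equal $\varepsilon^2$ at $N^*=N_W$ and $N^*=N_\infty$, respectively. Each is proportional to $N^{-e}$ for some $e\ge1$. So Theorem 1 with $N=4LN^*$ gives the upper bounds in parts 1 and 2. Theorem 2 with $N=c^2N^*$ gives the lower bounds, where in part 2 we take $W=\lceil N\rceil$. The hypotheses on $N^*$ keep both budgets in the range where (13) or (14) holds.

For part 3, let $r\le1/2$. Then $\psi_r(\rho,\lambda)\le\psi_r(1,\lambda)\le\lambda\le td/N$ for all $N\ge F$. Apply Theorem 1 with $N=\max\{F,\,2\sqrt{LFtd}/\varepsilon\}$. ∎

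### A.8 Proof of Proposition 1

Put $c'=\min\{1,c_0\sqrt{3/32}\}$ and $N=c'\sqrt{td}/\varepsilon$, so that $N\ge td$. Let $t_0$ be the largest power of two not exceeding $t$. Let $H$ be the least power of two with $H\ge2N/d$. Take the gadget with

$$G=H/t_0\ge2,\qquad J=B=1,\qquad M=\lfloor d/3\rfloor\ge d/6 .$$

Delete the middle nodes. For each $i\in[M]$, add a separate relation that joins port $(1,x)$ to hub $\sigma_{1i}(x)$. Put weight $1/(HM)$ on each meta-path $(\text{entry},\omega_y,\text{relation }i,\omega_y,\text{leaf})$.

Every relation has maximum degree one, so (5) holds for every $r$ with $\kappa=1/(HM)$. The depth is $O(\log H)=O(\log(1/\varepsilon))$. We have $3H\le|V|\le4H$ and

$$m\le(9+2M)H\le3dH\le d|V| .$$

Since $H\le4N/d$ and $M\le d/3$,

$$\kappa^2S=\frac{t_0}{H^2M}\ge\frac{3td}{32N^2},$$

and hence $\varepsilon\le c_0\kappa\sqrt S$.

A uniform node of $V$ is a leaf with probability at least $1/4$. In that event, Lemma 4 forces $HM/32\ge N/96$ expected queries. Averaging as in Step 3 above gives a network on which the expected cost is at least $N/384$. ∎
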